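\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\data}{\mathrm{data}}
\newcommand{\tr}{\mathrm{tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{\bf A Short Proof of Model Selection Consistency for Bayesian Sparse Propensity Score Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spike-and-slab priors can be used to choose the covariates of a response propensity model. The main theorem of Sang, Goh and Kim (2018) asserts that the posterior probability of the true model then tends to one whenever the number of covariates is $o(n)$. That statement is false as printed, and we give a short proof of a corrected version. The proof bounds all false models with one test and one change of variables, and bounds the true model with Jensen's inequality. It uses neither maximum likelihood estimators nor a Laplace approximation, and it gives a rate of convergence. The whole range $p=o(n)$ is retained, provided that the two prior variances are adapted to $p$. Counterexamples show that both adaptations are needed.
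\end{abstract}

\section{Introduction}

A standard remedy for unit nonresponse is to weight each respondent by the inverse of an estimated response probability \citep{Ros87,KK07}. When many auxiliary variables are available, one has to decide which of them enter the response model. \citet{SGK18}, hereafter SGK, make this decision with the Gaussian spike-and-slab prior of \citet{GM93}. Their central result, Theorem 2 of that paper, is that the posterior concentrates on the true response model. Their argument replaces the likelihood by a normal density centered at the maximum likelihood estimator and then compares models coordinate by coordinate.

Selection consistency has been studied extensively. See \citet{JR12}, \citet{NH14} and \citet{Ros18} for linear regression, \citet{NSH19} for logistic regression, and \citet{LCM24} and \citet{LL26} for generalized linear models. The last three papers are the closest to our setting. They allow more covariates than observations, which we do not, but they treat different posteriors. Their proofs rest on quadratic approximations of the log-likelihood that hold uniformly over candidate models.

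Our goal is a proof that needs no such approximation. We follow the scheme of \citet{Sch65} and \citet{GGV00}, applied to Bayes factors by \citet{GLV08}, in which a test and Fubini's theorem control the numerator of the posterior odds, and Jensen's inequality controls the denominator. Summing expectations over models is also the strategy of \citet{Ros18}, whose bound for the Gaussian linear model already contains the square root of a logarithm for each spurious variable. The step we add is a change of variables from the parameter to the mean of the test statistic. It bounds the contribution of every overfitted model, of any size, by the volume of a box.

We do not prove the printed statement of SGK, because it is false. It fails even for a logistic model with $\pm1$ covariates and slab variance $n$. We prove its conclusion under explicit regularity conditions and corrected conditions on the prior variances, and we show in what sense the corrections are sharp.

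Section \ref{sec:setup} recalls the model and the original statement. Section \ref{sec:idea} introduces the test, Section \ref{sec:asymp} states the results, and Section \ref{sec:disc} discusses their limits. The whole consistency proof is in Appendix \ref{app:main}. The other two appendices serve only for examples and counterexamples.

\section{Setup}\label{sec:setup}

Given covariates $x_1,\ldots,x_n\in\mathbb R^p$, the response indicators $\delta_1,\ldots,\delta_n$ are independent, with
\[
P_\phi(\delta_i=1)=G(x_i^\T\phi).
\]
Here $G$ is a known, continuously differentiable distribution function with $0<G<1$, and $p$ may grow with $n$. Response is missing at random, and the study variable plays no part in selecting the model. The symbols $P_\phi$ and $E_\phi$ are conditional on the covariates, and $P_0,E_0$ refer to the true value $\phi_0$. The log-likelihood is
\[
l_n(\phi)=\sum_{i=1}^n h_i(x_i^\T\phi),\qquad h_i=\delta_i\log G+(1-\delta_i)\log(1-G).
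\]

A model is a set $z\subseteq\{1,\ldots,p\}$. The true model $z_o$ is the support of $\phi_0$, and $s=|z_o|$. All $2^p$ models have the same prior probability. Under the prior $\Pi_z$ of model $z$, the coordinates of $\phi$ are independent, with $\phi_j\sim N(0,\nu_1)$ for $j\in z$ and $\phi_j\sim N(0,\nu_0)$ for $j\notin z$. Writing $R(\phi)=\exp\{l_n(\phi)-l_n(\phi_0)\}$, we have
\begin{equation}\label{post}
p(z\mid\data)=\frac{m(z)}{\sum_{z'}m(z')},\qquad m(z)=\int R\,d\Pi_z .
\end{equation}
This is the exact marginal posterior, called $p_g$ in the proof of SGK.

Their Theorem 2 asserts that $p(z_o\mid\data)\to1$ in probability if
\begin{equation}\label{orig}
s=O(1),\qquad p=o(n),\qquad \nu_0=o(n^{-1}),\qquad \nu_1=O(n).
\end{equation}
They also assume independent and identically distributed (IID) units, a unique maximum likelihood estimator, a bounded number of covariates related to the study variable, and estimating functions with integrable first and second derivatives (their condition (A1)).

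\section{A test for the true model}\label{sec:idea}

Since $R$ is a likelihood ratio, Fubini's theorem gives, for any event $\mathcal E$ and any set $F\subseteq\mathbb R^p$ that does not depend on the responses,
\begin{equation}\label{fubini}
E_0\Big(1_{\mathcal E}\int_F R\,d\Pi_z\Big)=\int_F P_\phi(\mathcal E)\,d\Pi_z(\phi).
\end{equation}
We therefore look for one event that is likely under $\phi_0$ and unlikely when $\phi$ is drawn from the prior of a false model. It will say that the statistic
\[
W=\frac1n\sum_{i=1}^n\{\delta_i-G(x_i^\T\phi_0)\}x_i
\]
is close to zero. The mean $\mu(\phi)=E_\phi W$ vanishes at $\phi_0$, and its Jacobian matrix is
\[
J(\phi)=\frac1n\sum_{i=1}^nG'(x_i^\T\phi)\,x_ix_i^\T .
\]
Because $G$ is nondecreasing, $J(\phi)$ is positive semidefinite for every $\phi$, whether or not $l_n$ is concave. Where $J$ is bounded below, $\mu$ shrinks volume by at most a constant factor per dimension. A diffuse slab then has little chance of placing $\mu(\phi)$ near zero, and this penalizes each unnecessary covariate.

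\section{Asymptotic properties}\label{sec:asymp}

We use the following conditions, in which $\|\cdot\|$ is the Euclidean norm and $\preceq$ is the positive semidefinite order.
\begin{itemize}
\item[]\textbf{(C1)} $s=O(1)$, $p=o(n)$, and the nonzero $|\phi_{0j}|$ are bounded away from zero and infinity.
\item[]\textbf{(C2)} $\log G$ and $\log(1-G)$ have bounded derivatives of orders two, three and four.
\item[]\textbf{(C3)} There are constants $K,\kappa,r>0$ such that, with probability tending to one,
\[
\frac1n\sum_{i=1}^nx_ix_i^\T\preceq KI,\qquad\text{and}\qquad J(\phi)\succeq\kappa I\ \text{ whenever }\|\phi-\phi_0\|\le r .
\]
\item[]\textbf{(C4)} $\nu_0=O(n^{-1})$, $\nu_1$ is bounded away from zero, and $\log\nu_1=o(n)$.
\end{itemize}
Conditions (C2) and (C3) are not consequences of (A1). They take the place of two things that SGK use without listing them as hypotheses: eigenvalue bounds for the information matrix that do not depend on $n$, and a quadratic expansion of $l_n$ in growing dimension. Some design condition is unavoidable, since a covariate that is identically zero has posterior inclusion probability $1/2$. Condition (C2) holds for the logistic and probit links. For these links, Appendix \ref{app:design} shows that (C3) holds throughout the range (C1) for IID sub-Gaussian covariates with $E(XX^\T)$ bounded below.

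The effects of the slab and of the spike are measured by
\[
\rho_n=p\,\Big\{\frac{\log(2p)}{n\nu_1}\Big\}^{1/2}\qquad\text{and}\qquad \Delta_n=1+p\,(n\nu_0)^2 .
\]

\begin{theorem}\label{thm:main}
Under (C1)--(C4),
\[
1-p(z_o\mid\data)\le\rho_n\exp\{O_p(\Delta_n)\}.
\]
In particular, $p(z_o\mid\data)\to1$ in probability if $\Delta_n^{-1}\log(1/\rho_n)\to+\infty$.
\end{theorem}

Appendix \ref{app:main} contains the proof. Under (C1)--(C4), consistency thus holds in each of the following cases.
\begin{itemize}
\item[(a)] $p=o(n)$ is arbitrary, $\nu_1=n\log n$, and $\nu_0=O(n^{-1}p^{-1/2})$.
\item[(b)] $p=o(n/\sqrt{\log n})$, $\nu_1\asymp n$, and $\nu_0=O(n^{-1}p^{-1/2})$.
\item[(c)] $p\le n^{1-\epsilon}$ for some $\epsilon>0$, $\nu_1\asymp n$, and $p(n\nu_0)^2=o(\log n)$.
\end{itemize}
Case (a) keeps the full range of dimensions in (\ref{orig}). Cases (b) and (c) keep the order $\nu_1\asymp n$ with which SGK calculate, and (c) allows every $\nu_0=o(n^{-1})$ when $p=O(\log n)$. The next theorem shows that the departures from (\ref{orig}) are forced.

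\begin{theorem}\label{thm:sharp}
Let $p\to\infty$ with $p=o(n)$, and assume (C4). In each case below there is an IID logistic model that satisfies (C1)--(C3), as well as the assumptions listed after (\ref{orig}), and has the stated property.
\begin{itemize}
\item[1.] If $\nu_0=n^{-4}$, then $p(z_o\mid\data)\le(1+c\rho_n)^{-1}$ with probability tending to one, for a constant $c>0$. The covariates take the values $\pm1$.
\item[2.] If $\nu_1=n$, $\nu_0=o(n^{-1})$ and $\liminf p(n\nu_0)^2/\log n>0$, then $p(z_o\mid\data)\to0$ in probability. For $p=\lfloor n^{0.9}\rfloor$ and $\nu_0=n^{-1.3}$, the covariates can be chosen to take the values $\pm1$.
\end{itemize}
\end{theorem}

This is proved in Appendix \ref{app:sharp}. Part 1 shows that the rate $\rho_n$ is exact and that $\rho_n\to0$ is necessary. With $\nu_1=n$ and $p=\lfloor n/(\log n)^{1/4}\rfloor$, all of (\ref{orig}) holds and yet $p(z_o\mid\data)\to0$. An accumulation of null Bayes factors of this kind was found in linear models by \citet{JR12}.

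Part 2 is a second counterexample, with a different cause. The many small spike coefficients add noise to the linear predictor, the curvature of $G$ turns that noise into bias, and the posterior admits a null covariate to correct the bias. Applied along subsequences, part 2 shows that the condition on $\nu_0$ in case (c) cannot be weakened.

\begin{remark}\rm
In a fixed IID model, with $p$ fixed, (C2) can be dropped. Suppose that $E\|X\|^2<\infty$, that the information matrix is nonsingular, and that (A1) holds locally uniformly, so that $E\log R(\phi)\ge-Cn\|\phi-\phi_0\|^2$ near $\phi_0$. Then (C3) follows from the law of large numbers; for the lower bound, keep only the terms with $\|x_i\|\le M$, which are equicontinuous in $\phi$. Below, (C2) is used only to prove (\ref{claim2}). Under (C4), the ball $\|\phi-\phi_0\|\le n^{-1/2}$ has $\Pi_{z_o}$-mass at least $c(n\nu_1)^{-s/2}$. The prior average $Q$ of $R$ over this ball satisfies $EQ=1$ and, by Jensen's inequality, $E\log Q\ge-C$. Hence $\log Q=O_p(1)$, which gives (\ref{claim2}).
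\end{remark}

\section{Discussion}\label{sec:disc}

Selection consistency for the sparse propensity model does not require approximating the marginal likelihood of any false model. An upper bound on its mean over one event is enough, and that bound already has the right order. The condition $p=o(n)$ has a simple role: it makes $\|W\|$ small, and it lets an exponentially small error absorb all $2^p$ models.

Our sharpness statements concern the class of all designs satisfying (C3). A particular design may tolerate a wider spike, and we have not determined the exact condition on $\nu_0$ when $\rho_n$ tends to zero more slowly than every power of $n$. We also make no claim about Theorems 1 and 3 of SGK, which concern the estimator of the population mean.

\appendix
\section*{Appendices}

Throughout, $c$ and $C$ are positive constants that may change from line to line, and $n$ is large. We condition on covariates that satisfy the inequalities in (C3). The constants do not depend on $n$, on $z$, or on those covariates.

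\section{Proof of Theorem \ref{thm:main}}\label{app:main}

The bound is trivial when $\rho_n>1$. We show that
\begin{equation}\label{claim1}
\sum_{z\ne z_o}m(z)=(n\nu_1)^{-s/2}\,O_p(\rho_n)\qquad\text{when }\rho_n\le1,
\end{equation}
and that
\begin{equation}\label{claim2}
m(z_o)\ge(n\nu_1)^{-s/2}\exp\{-O_p(\Delta_n)\}.
\end{equation}
By (\ref{post}), the theorem follows on dividing (\ref{claim1}) by (\ref{claim2}).

\bigskip\noindent{\bf Proof of Claim (\ref{claim1})}\medskip

Decrease $r$ so that $|\phi_{0j}|\ge2r$ for $j\in z_o$, and let $U=\{\phi:\|\phi-\phi_0\|<r\}$. For a constant $a\ge\sqrt K$, define the closed convex set
\[
B=\{w:\|w\|\le\kappa r/2,\ |w_j|\le b_j\text{ for all }j\},\qquad
b_j=\begin{cases}a/\sqrt n,&j\in z_o,\\ a\sqrt{\log(2p)/n},&j\notin z_o.\end{cases}
\]
For a unit vector $v$, the variable $v^\T W$ is a sum of independent terms whose squared ranges add up to at most $K/n$. The inequality of \citet{Hoe63} gives
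\begin{equation}\label{hoeff}
P_\phi\big[v^\T\{W-\mu(\phi)\}\ge t\big]\le e^{-2nt^2/K},\qquad t\ge0.
\end{equation}
Together with $E_0\|W\|^2\le Kp/(4n)$, this yields
\[
P_0(W\notin B)\le\frac{Kp}{n\kappa^2r^2}+2se^{-2a^2/K}+(2p)^{1-2a^2/K},
\]
which is as small as we wish once $a$ and $n$ are large. By (\ref{fubini}) and Markov's inequality, it is therefore enough to prove, for each fixed $a$, that
\begin{equation}\label{goal}
\sum_{z\ne z_o}\int P_\phi(W\in B)\,d\Pi_z(\phi)\le C(n\nu_1)^{-s/2}\rho_n .
\end{equation}
Taking $v$ in (\ref{hoeff}) to point from $\mu(\phi)$ to its nearest point in $B$, we have
\begin{equation}\label{dist}
P_\phi(W\in B)\le\exp\{-2n\,\mathrm{dist}(\mu(\phi),B)^2/K\}.
\end{equation}

\emph{Distant parameters and underfitted models.} If $\phi=\phi_0+tv$ with $\|v\|=1$ and $t\ge r$, then
\begin{equation}\label{radial}
v^\T\mu(\phi)=\int_0^tv^\T J(\phi_0+uv)v\,du\ge\kappa r .
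\end{equation}
So (\ref{dist}) is at most $e^{-cn}$ outside $U$. If $z$ omits some $j\in z_o$, then $|\phi_j|>r$ on $U$, and so $\Pi_z(U)\le2e^{-r^2/(2\nu_0)}\le2e^{-cn}$. These two cases contribute at most $3\cdot2^pe^{-cn}$ to (\ref{goal}). Since $p$ and $\log(n\nu_1)$ are $o(n)$, this is less than $(n\nu_1)^{-(s+1)/2}\le C(n\nu_1)^{-s/2}\rho_n$.

\emph{Overfitted models.} It remains to integrate over $U$ when $z\supsetneq z_o$. Fix the coordinates of $\phi$ outside $z$. On the resulting convex slice of $U$, the map $(\phi_j)_{j\in z}\mapsto(\mu_j(\phi))_{j\in z}$ has as its Jacobian matrix a principal submatrix of $J(\phi)\succeq\kappa I$. It is thus injective, with determinant at least $\kappa^{|z|}$. The prior density of $(\phi_j)_{j\in z}$ is at most $\nu_1^{-|z|/2}$, and $\mathrm{dist}(\mu,B)^2\ge\sum_{j\in z}(|\mu_j|-b_j)_+^2$. Using (\ref{dist}), changing variables, and averaging over the fixed coordinates, we obtain
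\[
\int_UP_\phi(W\in B)\,d\Pi_z(\phi)
\le\prod_{j\in z}\frac1{\kappa\sqrt{\nu_1}}\int_{\mathbb R}e^{-2n(|w|-b_j)_+^2/K}\,dw
\le\prod_{j\in z}\frac{4b_j}{\kappa\sqrt{\nu_1}},
\]
because the one-dimensional integral equals $2b_j+\sqrt{\pi K/(2n)}$. The sum of these products over $z\supsetneq z_o$ is
\[
\Big(\frac{4a}{\kappa\sqrt{n\nu_1}}\Big)^s\Big\{\Big(1+\frac{4a\rho_n}{\kappa p}\Big)^{p-s}-1\Big\}\le C(n\nu_1)^{-s/2}\rho_n .
\]
This proves (\ref{goal}).

\bigskip\noindent{\bf Proof of Claim (\ref{claim2})}\medskip

Let $D$ be diagonal, with entries $1/n$ on $z_o$ and $\nu_0$ elsewhere, so that $n^2\tr(D^2)\le C\Delta_n$. For $j\in z_o$ and all real $t$, we have $t^2/\nu_1\le C+n(t-\phi_{0j})^2$. Comparing normal densities gives
\[
m(z_o)\ge c\,(n\nu_1)^{-s/2}Q,\qquad Q=E_\xi R(\phi_0+\xi),\quad\xi\sim N(0,D).
\]
Let $S=\nabla l_n(\phi_0)$ and $H=-\nabla^2l_n(\phi_0)$. The information identity, (C2) and (C3) give $E_0(SS^\T)=E_0H\preceq CnI$. Shifting $\xi$ by $DS$ and applying Jensen's inequality, we get the usual Gaussian variational bound
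\begin{align*}
\log Q&=\log E_\xi\big\{R(\phi_0+DS+\xi)\,e^{-S^\T\xi-S^\T DS/2}\big\}\\
&\ge E_\xi\log R(\phi_0+DS+\xi)-\tfrac12S^\T DS .
\end{align*}
For $Z\sim N(0,1)$ and $v\ge0$, Taylor's theorem and (C2) give
\begin{align*}
E_Zh_i(t+u+\sqrt vZ)&\ge h_i(t+u)+\tfrac12vh_i''(t+u)-Cv^2\\
&\ge h_i(t)+uh_i'(t)+\tfrac12vh_i''(t)-C(u^2+v^2).
\end{align*}
Apply this with $t_i=x_i^\T\phi_0$, $u_i=x_i^\T DS$ and $v_i=x_i^\T Dx_i$. By (C3),
\[
\sum_iu_i^2\le Kn\|DS\|^2,\qquad\sum_iv_i^2\le\sum_{i,k}(x_i^\T Dx_k)^2\le K^2n^2\tr(D^2).
\]
Summing over $i$, we find
\[
\log Q\ge\tfrac12\tr\{D(SS^\T-H)\}-Cn\|DS\|^2-Cn^2\tr(D^2).
\]
The first term has mean zero, and $E_0\|DS\|^2\le Cn\,\tr(D^2)$. Hence $E_0\log Q\ge-C\Delta_n$. As $E_0(\log Q)_+\le E_0Q=1$, it follows that $E_0|\log Q|\le C\Delta_n$. Markov's inequality gives (\ref{claim2}), and Theorem \ref{thm:main} is proved.

\section{Designs satisfying (C3)}\label{app:design}

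Here probabilities refer to IID covariates distributed as $X$. Assume (C1) and $G'>0$. We first show that the upper bound in (C3) implies the lower bound, provided that
\begin{equation}\label{small}
E\|X\|^2=O(p),\qquad\inf_{\|v\|=1}E|X^\T v|\ge c_0>0 .
\end{equation}
The argument is a version of the small-ball method of \citet{KM15}. Symmetrization and contraction \citep[Lemma 6.3 and Theorem 4.12]{LT91} give
\[
E\sup_{\|v\|=1}\Big|\frac1n\sum_i|x_i^\T v|-E|X^\T v|\Big|\le4\big(E\|X\|^2/n\big)^{1/2}\to0 .
\]
So, with probability tending to one, $n^{-1}\sum_i|x_i^\T v|\ge c_0/2$ for all unit $v$. If $\|\phi-\phi_0\|\le1$, the fraction of indices with $|x_i^\T\phi|>M$ is at most $C/M^2$. By the Cauchy--Schwarz inequality, these indices contribute at most $c_0/4$ to the average when the constant $M$ is large. The same inequality, applied to the other indices, gives
\[
v^\T J(\phi)v\ge(c_0/4)^2\min_{|t|\le M}G'(t).
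\]

For the upper bound we use Theorem 5.39 of \citet{Ver12}. If $u_1,\ldots,u_N\in\mathbb R^p$ are independent, with $E(u_iu_i^\T)=I$ and bounded sub-Gaussian norm, then
\begin{equation}\label{ver}
\Big\|\sum_{i=1}^Nu_iu_i^\T\Big\|_{\rm op}^{1/2}\le\sqrt N+C\sqrt p+t\quad\text{with probability at least }1-2e^{-ct^2}.
\end{equation}
Suppose that $X$ has bounded sub-Gaussian norm and $E(XX^\T)\succeq cI$. After standardization, (\ref{ver}) gives the upper bound in (C3). H\"older's inequality $E|V|\ge(EV^2)^{3/2}(EV^4)^{-1/2}$, with $V=X^\T v$, gives (\ref{small}). Thus (C3) holds.

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

In both examples $\phi_0=0$, so $z_o=\emptyset$, and the study variable is standard normal and independent of everything else. The covariates are bounded for each $n$, so (A1) holds. The link is a logistic distribution function, so (C2) holds, $G'\le1/4$, and
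\[
\nabla l_n(\phi)=n\{W-\mu(\phi)\}.
\]
Given (C3), $l_n$ is strictly concave, and by (\ref{radial}) it has a unique maximizer whenever $\|W\|<\kappa r$. That event has probability tending to one. We write $e_j$ for the $j$th coordinate vector and use the identity
\begin{equation}\label{gauss}
E\,e^{\alpha T-\beta T^2/2}=(1+\beta\nu)^{-1/2}\exp\Big\{\frac{\alpha^2}{2(\beta+1/\nu)}\Big\},\qquad T\sim N(0,\nu),\ \beta\ge0 .
\end{equation}

\bigskip\noindent{\bf Proof of part 1}\medskip

Let $G(t)=1/(1+e^{-t})$, and let the $x_{ij}$ be independent uniform signs. Condition (C3) holds by Appendix \ref{app:design}. The variables $Z_j=n^{-1/2}\sum_i(2\delta_i-1)x_{ij}$ are, unconditionally, independent normalized sums of $n$ uniform signs, and
\[
R(te_j)=e^{t\sqrt nZ_j/2}\cosh(t/2)^{-n}\ge e^{t\sqrt nZ_j/2-nt^2/8}.
\]
Also $|l_n(\phi+\xi)-l_n(\phi)|\le n\sum_j|\xi_j|$. Since $\nu_0=n^{-4}$, setting the spike coordinates to zero therefore changes each $m(z)$ by a factor between $e^{-Cp/n}$ and $e^{Cp/n}$. By (\ref{gauss}) and $\log p=o(n\nu_1)$,
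\[
\frac{m(\{j\})}{m(\emptyset)}\ge\frac{cV_j}{\sqrt{n\nu_1}},\qquad V_j=e^{Z_j^2/2}\,1(Z_j^2\le\log p).
\]
The possible values of $Z_j$ have spacing $2/\sqrt n$. Uniformly over those with $t^2\le\log n$, the de Moivre--Laplace local limit theorem \citep[Chapter VII]{Fel68} gives $P(Z_j=t)\sim2(2\pi n)^{-1/2}e^{-t^2/2}$. Thus $EV_1\ge c\sqrt{\log p}$. As $0\le V_j\le\sqrt p$,
\[
\frac{\mathrm{var}(\sum_jV_j)}{(pEV_1)^2}\le\frac1{\sqrt p\,EV_1}\to0 .
\]
By Chebyshev's inequality, $\sum_jm(\{j\})/m(\emptyset)\ge c\rho_n$ with probability tending to one.

\bigskip\noindent{\bf Proof of part 2}\medskip

Let $G(t)=1/(1+e^{1-t})$, for which $G''(0)>0$. Put $\tau=n\nu_0$, and suppose that $k\in[p,n]$ satisfies
\begin{equation}\label{kcond}
\tau k/p\to0,\qquad\lambda:=\tau^2p^2/k\to\infty .
\end{equation}
Let $x_i=A_iu_i$, where $u_{i1}=1$ and the other entries of $u_i$ are independent uniform signs. Each unit is independently marked with probability $k/n$. Set $A_i=\sqrt{n/k}$ for marked units and $A_i=1$ otherwise. With probability tending to one, the number of marked units lies between $k/2$ and $2k$. Applying (\ref{ver}) to all the units and then to the marked ones gives $\|\sum_ix_ix_i^\T\|_{\rm op}\le Cn+(n/k)Ck$. Since $A_i\ge1$ and $EA_i^2\le2$, (\ref{small}) holds too, and (C3) follows. We condition on such covariates and show that, with probability tending to one,
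\begin{equation}\label{bf}
m(\{1\})/m(\emptyset)\ge c\,(n\nu_1)^{-1/2}e^{c\lambda},
\end{equation}
where $c$ is an absolute constant and $\nu_1$ is any sequence allowed by (C4).

Let $\xi\sim\Pi_\emptyset$. Then $x_i^\T\xi$ is centered normal with variance $v_i\le\tau p/k\to0$, and $v_i=\tau p/k$ for marked units. By Taylor's theorem, $E_\xi G(x_i^\T\xi)-G(0)\ge cv_i$. All the $x_{i1}$ are positive, so the marked units alone give
\[
E_\xi\mu_1(\xi)\ge\frac cn\cdot k\cdot\sqrt{\frac nk}\cdot\frac{\tau p}k=c\sqrt{\lambda/n}=:3b .
\]
The Gaussian concentration inequality states that $P\{f(\xi)\le Ef(\xi)-b\}\le e^{-b^2/(2\nu_0L^2)}$ for $L$-Lipschitz $f$ \citep[Theorem 5.6]{BLM13}. The function $\mu_1$ is $K$-Lipschitz, so the set $F=\{\mu_1<2b\}$ has $\Pi_\emptyset(F)\le e^{-c\lambda/\tau}$. By (\ref{fubini}), $\int_FR\,d\Pi_\emptyset=O_p(e^{-c\lambda/\tau})$. On the other hand, $m(\emptyset)\ge e^{-O_p(\Delta_n)}$ by (\ref{claim2}), and $\Delta_n=o(\lambda/\tau)$ by (\ref{kcond}). Moreover $W_1=O_p(n^{-1/2})$. Hence, with probability tending to one,
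\[
\int_{F^c}R\,d\Pi_\emptyset\ge\tfrac12m(\emptyset)\qquad\text{and}\qquad|W_1|\le b .
\]
On this event, for each $\xi\notin F$ the derivative $\alpha=n\{W_1-\mu_1(\xi)\}$ satisfies $|\alpha|\ge nb$, and
\[
R(\xi+te_1)\ge R(\xi)\,e^{\alpha t-Knt^2/2}\qquad\text{for all }t .
\]
Now $\Pi_{\{1\}}$ is the law of $\xi+Te_1$ with an independent $T\sim N(0,\nu_1-\nu_0)$. Integrating over $T$ by (\ref{gauss}), and then over $\xi\notin F$, proves (\ref{bf}).

For $p=\lfloor n^{0.9}\rfloor$ and $\nu_0=n^{-1.3}$, take $k=n$. Then all covariates are $\pm1$, (\ref{kcond}) holds with $\lambda\sim n^{0.2}$, and the right side of (\ref{bf}) diverges.

In the general case take $k=p$, so that (\ref{kcond}) holds with $\lambda\ge\epsilon\log n$ for some $\epsilon>0$. Multiplying all covariates by a constant $\gamma$ preserves the assumptions. Since $\phi_0=0$, it has the same effect on (\ref{post}) as multiplying $\nu_0$ and $\nu_1$ by $\gamma^2$. With $\nu_1=n$, the right side of (\ref{bf}) becomes $c(\gamma n)^{-1}e^{c\gamma^4\lambda}$, which diverges when $\gamma$ is large enough. In both cases $p(z_o\mid\data)\to0$ in probability.

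\end{document}
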